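# The Cesàro mean cannot be removed from the progressive mixture of regression trees

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Blanchard's progressive mixture is a Cesàro mean of Bayesian tree estimators. With $p$ binary features and a sample size of order $L$, its Kullback–Leibler risk exceeds that of any two-leaf tree by $O(\log p/L)$. We show that the Bayesian estimators themselves have no such property. Take a branching process prior with a fixed parameter, uniformly drawn questions and uniform priors at the leaves. For large $L$ and every $p\geqslant(1+\varepsilon)\log_2L$, we construct a distribution, depending on $L$ and $p$, whose regression function is within $\varepsilon$ of a two-leaf tree. The risk of the Bayesian estimator exceeds the risk of this tree by a positive constant independent of $L$ and $p$. For Blanchard's own estimators, with an estimation set of size proportional to $L$, the same holds on average over the last sixth of his sum. The threshold is sharp: for $p\leqslant(1-\varepsilon)\log_2L$ these estimators are uniformly consistent.

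## 1. INTRODUCTION

The progressive mixture of Barron [1] and Catoni [4] averages the Bayesian estimators obtained from the first $0,1,\dots,L-1$ observations. Blanchard [3] applied it to regression trees and proved a Kullback–Leibler oracle inequality with leading constant one, which does not require the model to be correct. He also observed that the resulting algorithm is close to the Bayesian CART of Chipman, George and McCulloch [5]. The average over sample sizes is one of the few differences. It is costly, it makes the estimator depend on the order of the data, and it is introduced so that a sum in the proof telescopes. One may suspect that only the proof needs it.

We show that the estimator needs it. With slightly more than $\log_2L$ binary features, the worst-case excess risk of the unaveraged estimator over a tree with a single question does not tend to zero. This remains true under an arbitrarily small fixed bound on the misspecification. With slightly fewer than $\log_2L$ features, the excess risk tends to zero uniformly.

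The question whether the Cesàro mean is necessary goes back to [1]. Inconsistent posteriors were obtained by Barron, Schervish and Wasserman [2] with a specially designed prior on densities, and by Diaconis and Freedman [7] for some hierarchical priors in binary regression. For quadratic loss and a chosen dictionary, Lecué and Mendelson [12] proved that unaveraged exponential weights can have excess risk of order $L^{-1/2}$ at low temperature. Positive results at higher temperature are due to Catoni [4] and to Høgsgaard, Rebeschini and Wegel [10]. For trees, posterior concentration is known for smooth regression functions [13], and penalized least squares satisfies oracle inequalities with a leading constant larger than one [14].

The closest works are those of Grünwald and Langford [8] and Grünwald and van Ommen [9]. We owe to them the idea that, under misspecification, many poor models can take the posterior mass away from a good one. They exhibit failures in classification error and in quadratic risk, while the predictive distribution does well in logarithmic loss. Here it fails in logarithmic loss itself. Moreover, we do not get to choose the models or the prior. All trees compete, their parameters are fitted to the data, and any poor tree can be refined by the good question at the price of doubling its size. The example has to defeat these refinements too.

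Section 2 gives the framework and the main theorem. Section 3 describes the distribution, and Sections 4 and 5 prove the theorem by estimating the marginal likelihood at two sample sizes. Section 6 treats small dimensions, and Section 7 discusses the scope of the results.

## 2. BAYESIAN ESTIMATORS FOR A CART MODEL

Let $(X_i,Y_i)_{i\geqslant1}$ be i.i.d. with law $P$ on $\{0,1\}^p\times\{0,1\}$. As in [3], we call this the test sample. For a conditional probability $h$, put
$$R(h)=-\mathbb E_P\log h(Y\mid X).$$
Differences of $R$ are differences of Kullback–Leibler risks.

The prior $\pi$ on trees is a branching process. A node $s$ is split with probability $\rho_s$, and its question is a coordinate drawn uniformly from $\{1,\dots,p\}$. All these choices are independent. We assume that the tree is almost surely finite and that, for some $\rho\in(0,1/2]$,
$$\rho_s\leqslant1-\rho\ \text{ at all nodes},\qquad \rho_s\geqslant\rho\ \text{ at depths at most }3\log L.\tag{H}$$
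The prior $\rho_s\equiv\rho$ of [3] satisfies (H).

We consider two ways of attaching Bernoulli parameters to the leaves.

**(F)** As in [3], the parameters are frozen Laplace estimates. They are computed on an independent estimation set $E$, drawn from $P$, of size $n'\in[\alpha L,L/\alpha]$, where $0<\alpha\leqslant1$. A leaf containing $k$ points of $E$, of which $k_y$ have label $y$, gives probability $(k_y+1)/(k+2)$ to $y$.

**(U)** The parameters are independent and uniform on $[0,1]$. In this case we put $\alpha=1$.

Either choice defines a law $\Pi$ on conditional probabilities $h$, independent of the test sample. The Bayesian estimator based on $n$ observations is
$$q_n(y\mid x)=\frac{\int h(y\mid x)\prod_{i\leqslant n}h(Y_i\mid X_i)\,\Pi(dh)}{\int\prod_{i\leqslant n}h(Y_i\mid X_i)\,\Pi(dh)},$$
and the progressive mixture is $\bar q=L^{-1}\sum_{n<L}q_n$.

We compare these estimators with the two-leaf tree $f$ that asks for the first coordinate $x^1$:
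$$f(y\mid x)=\tfrac34\ \text{ if }y=x^1,\qquad f(y\mid x)=\tfrac14\ \text{ otherwise}.$$
In case (F), Corollary 1 of [3] gives, for every $P$,
$$\mathbb ER(\bar q)-R(f)\leqslant\frac{\log(p/\rho^3)}L+\frac2{n'+1}.\tag1$$
Write $e_n=\mathbb ER(q_n)-R(f)$. We say that $P$ is *$\varepsilon$-close to $f$* if $|P(Y=1\mid X)-f(1\mid X)|\leqslant\varepsilon$ almost surely.

THEOREM 1. – *For every $\varepsilon>0$ and $\alpha\in(0,1]$ there is a constant $C$ with the following property. Assume* (H) *and*
$$L\geqslant\rho^{-C},\qquad p\geqslant\max\{(1+\varepsilon)\log_2L,\ \rho^{-C}\}.$$

(a) *In cases* (F) *and* (U), *if $6$ divides $L$, there is a distribution $\varepsilon$-close to $f$ for which*
$$\frac6L\sum_{n=5L/6}^{L-1}e_n\geqslant\rho^C.$$

(b) *In case* (U), *there is a distribution $\varepsilon$-close to $f$ for which $e_{L-1}\geqslant\rho^C$.*

For the prior of [3], this lower bound does not depend on $L$ or $p$. The theorem also applies to the splitting probabilities $a(1+\text{depth})^{-b}$ of [5], with $0<a<1$ and $b>0$. It then gives an excess risk of at least $(\log L)^{-C'}$ for large $L$ and $p\geqslant(\log L)^{C'}$, where $C'$ depends on $a,b,\alpha,\varepsilon$.

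The proof uses the marginal likelihood ratio
$$Z_n=\int\prod_{i\leqslant n}\frac{h(Y_i\mid X_i)}{f(Y_i\mid X_i)}\,\Pi(dh).$$
Since $Z_{n+1}/Z_n=(q_n/f)(Y_{n+1}\mid X_{n+1})$, we have
$$e_n=\mathbb E\log Z_n-\mathbb E\log Z_{n+1}.\tag2$$
This identity also underlies (1), which needs only a lower bound on $Z_L$. We will make $\mathbb E\log Z_n$ rise and then fall by an amount proportional to $L$.

We first record a bound for one leaf. Let $A\subset\{0,1\}^p$ have probability $P(A)>0$. Let $\eta_A$ be the law of $Y$ given $X\in A$, and let $n_A$ be the number of $i\leqslant n$ with $X_i\in A$. Denote by $m(A)$ the likelihood that a leaf $A$ gives to these $n_A$ labels, with the parameter integrated out in case (U).

LEMMA 1. – *In both cases,*
$$\mathbb E[\log m(A)\mid\text{test sample}]\geqslant\sum_{i\leqslant n:\,X_i\in A}\log\eta_A(Y_i)-\log(n_A+1)-\frac{2n_A}{\alpha LP(A)}.$$

*Proof.* – In case (U), with $j$ labels equal to one, $m(A)^{-1}=(n_A+1)\binom{n_A}j$. It suffices to note that $\binom{n_A}j\eta_A(1)^j\eta_A(0)^{n_A-j}\leqslant1$.

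In case (F), $k_y$ is binomial, so $\mathbb E(k_y+1)^{-1}\leqslant[(n'+1)P(A)\eta_A(y)]^{-1}$. Jensen's inequality, applied to $k+2$ and to $(k_y+1)^{-1}$, gives
$$\mathbb E\log\frac{k+2}{k_y+1}\leqslant\log\frac{n'P(A)+2}{n'P(A)\eta_A(y)}\leqslant-\log\eta_A(y)+\frac2{n'P(A)}.$$
We sum this over the labels. □

## 3. A DISTRIBUTION WITH MANY RARE CATEGORIES

We may assume $\varepsilon\leqslant10^{-6}$. Let $t$ be the least multiple of $4$ with $t\geqslant C_0\log(1/\rho)$. Throughout the proof, $C_0$ is sufficiently large in terms of $\varepsilon$ and $\alpha$, and $C$ is sufficiently large in terms of $C_0$. In particular $t$ is large, $\log(1/\rho)\leqslant t/C_0$, and $e^t\leqslant\rho^{-2C_0}$. Put
$$K=e^{0.225\,\varepsilon t},\qquad\kappa=e^{-0.24\,\varepsilon t},$$
$$M=\max\big\{\lfloor\kappa(1+\varepsilon)\log_2L\rfloor,\ \lceil16t(4/3)^{t/2}\rceil\big\},\qquad S=\lfloor(3/4)^{t/2}M/16\rfloor.$$
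Let $d$ be the integer for which $B=2^{-d}L$ lies in $[e^tS,2e^tS)$, and put $w_0=6tM/(5B)$.

Since $\frac12\log\frac43=0.1438\ldots$, the definitions and the assumptions on $L$ and $p$ give
$$t\leqslant S\leqslant\log L,\qquad16S(4/3)^{t/2}\leqslant M\leqslant17Se^{0.144t},\qquad M\leqslant\kappa p,\tag3$$
$$2^d\geqslant\sqrt L,\qquad d+1\leqslant\log_2L,\qquad w_0\leqslant e^{-t/2},\qquad w_0^2B\leqslant e^{-t/2}S,\tag4$$
$$2\leqslant K\leqslant M,\qquad4\kappa K\leqslant\rho.\tag5$$

For $w\in[0,1]$ we define a law $P_w$ from three independent variables:

- $G$ is uniform on $\{0,1\}^d$;
- $V$ is uniform on $\{0,1\}$;
- $I$ equals $0$ with probability $1-w$, and each of $1,\dots,M$ with probability $w/M$.

With $\chi(g)=(-1)^{g_1+\dots+g_d}$, the label is given by
$$P_w(Y\neq V\mid G,I,V)=\frac14+\frac{3\varepsilon}{16}\,\chi(G)\,\mathbf 1\{I\geqslant1\}.$$

The vector $X$ is made of the $d+1+M$ binary variables $V$, $G_1,\dots,G_d$ and $\mathbf 1\{I=i\}$, $1\leqslant i\leqslant M$. Each is repeated $\lfloor\kappa p/M\rfloor$ times, with $X^1=V$, and the remaining coordinates are zero. There is room for this, because
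$$\frac\kappa M(d+1+M)\leqslant\frac{1+1/M}{1+\varepsilon}+\kappa\leqslant1.$$
We identify the copies of a variable. At a node that is split, each variable is then asked with the same probability $\nu$, where
$$\kappa/(2M)\leqslant\nu\leqslant\kappa/M.\tag6$$
Every $P_w$ is $\varepsilon$-close to $f$. We write $\Phi(n,w)=\mathbb E\log Z_n$ when $P=P_w$.

A value $(g,i,c)$ of $(G,I,V)$ is called an *atom*. It is a *bulk atom* if $i=0$, and a *rare atom* otherwise. The two atoms with given $g$ and $i\geqslant1$ form a *row*, and all the atoms with given $g$ form a *group*. The atoms reaching a node form its *cell*. A nonempty cell has the form
$$\Gamma\times J\times W,\tag7$$
where $\Gamma$ is a subcube of $\{0,1\}^d$, $W\subset\{0,1\}$, and either $0\in J$ or $J=\{i\}$ for some $i\geqslant1$.

The idea of the example is as follows. In a few rows the labels look, by chance, independent of $V$. Making such a row into a leaf increases the risk, but it also increases the likelihood. When rows contain $t$ observations on average, the perturbation makes these accidents frequent enough to pay the prior cost. With $6t/5$ observations per row, they are much rarer. The parity $\chi$ prevents a leaf from gaining by pooling groups. The choice $K<1/\kappa<e^{\varepsilon t/4}$ makes it worthwhile to isolate rows but not single atoms.

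## 4. A LOWER BOUND FOR THE MARGINAL LIKELIHOOD

PROPOSITION 1. – *If $n\leqslant L$, $w\leqslant w_0$ and $nw=2^dMt$, then $\Phi(n,w)\geqslant2\cdot2^dS$.*

*Proof.* – Call a row *balanced* if each of the four values of $(V,Y)$ occurs in it exactly $t/4$ times. Put $\eta=\frac14+\frac{3\varepsilon}{16}$. Let $\gamma$ be the probability that four independent Poisson variables, two of mean $t\eta/2$ and two of mean $t(1-\eta)/2$, all equal $t/4$. From $j!\leqslant e\sqrt j\,(j/e)^j$ we get $\gamma\geqslant(4\eta(1-\eta))^{t/2}/(4t^2)$. Hence
$$\gamma\,(4/3)^{t/2}\geqslant\frac{[(1+3\varepsilon/4)(1-\varepsilon/4)]^{t/2}}{4t^2}\geqslant e^{0.247\,\varepsilon t}.\tag8$$
In particular $\gamma M\geqslant16S$, by (3).

Call a group $g$ *rich* if $\chi(g)=1$ and it has at least $\gamma M/2$ balanced rows. Fix $g$ with $\chi(g)=1$. The total number of observations in its rows is binomial with parameters $n$ and $w2^{-d}$. By Le Cam's inequality [11], replacing it by a Poisson variable of the same mean changes probabilities by at most $n(w2^{-d})^2\leqslant S2^{-d}$. After this replacement, the number of balanced rows is binomial with parameters $M$ and $\gamma$. By Chernoff's bound, the group therefore fails to be rich with probability at most $e^{-\gamma M/8}+S2^{-d}\leqslant1/2$. The number $r$ of rich groups thus satisfies
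$$\mathbb Er\geqslant2^d/4.\tag9$$

Let $\mathcal T$ be the set of trees built as follows. First ask $G_1,\dots,G_d$. In each rich group, ask successively the indicators of $S$ distinct balanced rows, each positive answer leading to a leaf. Finally, in what remains of each group, ask $V$ and stop.

We have
$$|\mathcal T|\geqslant(\gamma M/2-S)^{Sr}\geqslant(\gamma M/4)^{Sr}.$$
Each of these trees has $Sr+2^{d+1}$ leaves, and its internal nodes have depth at most $d+S\leqslant3\log L$. By (H) and (6), its prior probability is at least $(\rho^2\kappa/(2M))^{Sr+2^{d+1}}$. Put
$$\ell(A)=\log m(A)-\sum_{i\leqslant n:\,X_i\in A}\log f(Y_i\mid X_i).$$
Restricting $Z_n$ to $\mathcal T$ and using the concavity of the logarithm, we obtain
$$\log Z_n\geqslant Sr\log\frac{\gamma\rho^2\kappa}8-2^{d+1}\log\frac{2M}{\rho^2\kappa}+\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\ \sum_{A\text{ leaf of }T}\ell(A).\tag{10}$$

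Condition on $X_1,\dots,X_n$ and on the labels observed at rare atoms. This fixes $\mathcal T$, while the labels at bulk atoms still have law $f$. We apply Lemma 1 to the two kinds of leaves.

If $A$ is a balanced row, then $\eta_A$ is uniform, $n_A=t$ and $P(A)=t/n$. The conditional mean of $\ell(A)$ is therefore at least
$$\frac t2\log\frac43-\log(t+1)-\frac2\alpha.$$

If $A$ is one of the other $2^{d+1}$ leaves, then $P(A)\geqslant2^{-d-2}$ and $P(I\geqslant1\mid A)\leqslant w$. Thus $|\eta_A-f|\leqslant w/8$ on $A$. An observation at a rare atom contributes at least $-w$ to $\sum\log(\eta_A/f)$. An observation at a bulk atom contributes in conditional mean minus the Kullback–Leibler divergence of $f$ from $\eta_A$, and this divergence is at most $(w/8)^2/(\eta_A(0)\eta_A(1))\leqslant w^2$. The expected number of rare observations is $wn$. So these leaves together contribute to the mean of (10) at least
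$$-2w^2n-2^{d+1}\log(B+1)-2^{d+3}/\alpha.$$
Here the middle term follows by concavity, and $2w^2n\leqslant2^dS$ by (4).

Collecting terms,
$$\begin{aligned}\Phi(n,w)\geqslant{}&S\,\mathbb Er\Big[\log\frac{\gamma(4/3)^{t/2}\rho^2\kappa}{8(t+1)}-\frac2\alpha\Big]\\&-2^d\Big[2\log\frac{2M}{\rho^2\kappa}+2\log(B+1)+\frac8\alpha+S\Big].\end{aligned}$$
By (8), the first bracket is at least $0.006\,\varepsilon t$. By (3), the second is at most $4\log S+4t+S\leqslant9S$. With (9), this yields
$$\Phi(n,w)\geqslant2^dS(0.0015\,\varepsilon t-9)\geqslant2\cdot2^dS.\qquad\square$$

## 5. AN UPPER BOUND FOR A LARGER SAMPLE

PROPOSITION 2. – *We have $\Phi(L,w_0)\leqslant2^dS$.*

All trees must now be taken into account. We first show that the prior seldom isolates rare atoms. Let $N(T)$ be the number of leaves of $T$ whose cell is a single rare atom.

LEMMA 2. – *We have $\sum_T\pi(T)K^{N(T)}\leqslant\exp(3\cdot2^d)$.*

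*Proof.* – A cell has $j$ *free bits* if exactly $j$ of $G_1,\dots,G_d,V$ are not fixed on it. A question is *effective* if it cuts the cell into two nonempty parts. Follow a cell down the tree through ineffective questions. At each step the branch stops with probability at least $\rho$. Hence questions of total probability $x$ are met before the branch stops with probability at most $x/\rho$.

Consider the mean of $K^N$ for the subtree below a node. Let $\sigma_j$ be its supremum over nodes and over cells (7) with $0\notin J$ and $j$ free bits. Define $\tau_j$ in the same way for cells with $0\in J$.

When $0\notin J$, only the free bits are effective. By (5) and (6), $\nu K^2\leqslant\kappa K\leqslant\rho$, so
$$\sigma_0=K,\qquad\sigma_1\leqslant1+\frac\nu\rho K^2\leqslant2,\qquad\sigma_2\leqslant1+\frac{2\nu}\rho\sigma_1^2\leqslant1+\frac{8\nu}\rho.$$

When $0\in J$ and $j\leqslant1$, follow the branch that keeps $0\in J$ until it stops or asks a free bit. The indicators of $I$ have total probability at most $\kappa$. The branch therefore meets at least $k$ effective indicators with probability at most $(\kappa/\rho)^k$. Given the branch, the subtrees hanging from it are independent, and each one cut off by an effective indicator contributes a factor of at most $\sigma_j\leqslant K$. Consequently
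$$\tau_0\leqslant\sum_{k\geqslant0}(\kappa K/\rho)^k\leqslant2,\qquad\tau_1\leqslant2\tau_0^2\leqslant8.$$

Now reveal the tree from its root, halting each branch at the first cell of one of two kinds: $0\notin J$ with two free bits, or $0\in J$ with one free bit. Every path to a single rare atom meets such a cell. The cells where we halt are disjoint, so there are at most $2^{d-1}M$ of the first kind and $2^d$ of the second. Their subtrees are conditionally independent. Hence the required sum is at most
$$(1+8\nu/\rho)^{2^{d-1}M}\,8^{2^d}\leqslant\exp\big(2^d(4\kappa/\rho+\log8)\big)\leqslant\exp(3\cdot2^d).\qquad\square$$

*Proof of Proposition 2.* – Write $w=w_0$. The mean number of observations in a row is now $u=wB/M=6t/5$. For any function $\Psi$ of the test sample, Jensen's inequality gives
$$\mathbb E\log Z_L\leqslant\mathbb E\Psi+\log\mathbb E[Z_Le^{-\Psi}].\tag{11}$$
We choose $\Psi$ to penalize the rare samples that dominate $\mathbb EZ_L$. This device is related to the changes of measure used for disordered systems, as in [6].

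*The penalty.* At each atom, let $a$ and $b$ count the observations with $Y=V$ and with $Y\neq V$. For a row whose two atoms have counts $(a_0,b_0)$ and $(a_1,b_1)$, put
$$\Lambda=2^{b_0+b_1}(2/3)^{a_0+a_1},\qquad\Lambda_c=(5/2)^{b_c}(1/2)^{a_c}\quad(c=0,1).$$
The row is *marked* if one of these three numbers is at least $e^{0.14u}$. Define
$$\Psi=t\cdot\#\{\text{marked rows}\}+w\sum_{\text{bulk atoms}}|3b-a|.$$

For a row of group $g$, independence of the observations gives
$$\mathbb E\Lambda=\Big(1+\frac{\varepsilon\chi(g)u}{4L}\Big)^L,\qquad\mathbb E\Lambda_c=\Big(1+\frac{3\varepsilon\chi(g)u}{16L}\Big)^L.$$
Both are at most $e^{\varepsilon u/4}$. By Markov's inequality, a row is marked with probability at most $3e^{-0.165t}$. At a bulk atom, $3b-a$ is centered and has variance at most $3B/2$. So (3) and (4) give
$$\mathbb E\Psi\leqslant2^d\Big(51\,t\,e^{-0.021t}S+\sqrt{6w^2B}\Big)\leqslant2^dS/4.\tag{12}$$

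*A fixed tree.* Fix a tree $T$ and arbitrary leaf parameters in $(0,1)$, and let $h$ be the resulting conditional probability. For an atom $x=(g,i,c)$, write $v(x)=h(1-c\mid x)$. The likelihood ratio of $h$ to $f$ is
$$D_h=\prod_x\big(4v(x)\big)^{b(x)}\big(\tfrac43(1-v(x))\big)^{a(x)}.$$
Let $\mathbb E'$ denote expectation when the sample size is Poisson with mean $L$. We claim that
$$\mathbb E'[D_he^{-\Psi}]\leqslant K^{N(T)}\exp(10\cdot2^dw^2B).\tag{13}$$

Under $\mathbb E'$ the counts are independent Poisson variables. They remain so under the law tilted by $D_h$, whose expectation we denote by $\widetilde{\mathbb E}$. At a rare atom, the tilted means of $b$ and $a$ are
$$\tfrac u2\,v\big(1+\tfrac34\varepsilon\chi(g)\big)\quad\text{and}\quad\tfrac u2\,(1-v)\big(1-\tfrac14\varepsilon\chi(g)\big).\tag{14}$$
At a bulk atom they are $\mu v$ and $\mu(1-v)$, where $\mu=(1-w)B/2$. Thus tilting does not change the total mean at a bulk atom, and it changes the total mean at a rare atom by
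$$\varphi(x)=\tfrac12\varepsilon u\,\chi(g)\big(v(x)-\tfrac14\big).$$
It follows that
$$\mathbb E'[D_he^{-\Psi}]=\exp\Big(\sum_{x\text{ rare}}\varphi(x)\Big)\prod_{\text{rows}}\widetilde{\mathbb E}e^{-t\mathbf 1\{\text{marked}\}}\prod_{\text{bulk atoms}}\widetilde{\mathbb E}e^{-w|3b-a|}.\tag{15}$$

Every factor in these two products is at most one. We need two better bounds. Both follow from the Poisson generating function and from $e^z\leqslant1+z+z^2$ for $|z|\leqslant1$.

First, suppose that one of $\log\Lambda,\log\Lambda_0,\log\Lambda_1$ has tilted mean at least $0.143u$. It is a linear combination, with coefficients in $[-1,1]$, of independent Poisson variables of total mean at most $2u$. Chernoff's bound with $\lambda=3/4000$ shows that the row is unmarked with tilted probability at most $\exp(-0.003u\lambda+2u\lambda^2)\leqslant e^{-u/10^6}$. Therefore
$$\widetilde{\mathbb E}e^{-t\mathbf 1\{\text{marked}\}}\leqslant2e^{-u/10^6}.\tag{16}$$

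Second, at a bulk atom we use $|3b-a|\geqslant\pm(3b-a)$, with the sign of $v-\frac14$. Since $4\mu\geqslant B$ and $wB=uM$, we get
$$\widetilde{\mathbb E}e^{-w|3b-a|}\leqslant\exp\big(-4\mu w|v-\tfrac14|+9\mu w^2\big)\leqslant\exp\big(-uM|v-\tfrac14|+5w^2B\big).\tag{17}$$

We now split the sum of $\varphi$ in (15) among the leaves. By (7), a nonempty leaf is of one of four types.

1. *$\Gamma$ is not a singleton.* On the leaf, $v$ depends only on $c$, and $\chi$ sums to zero over $\Gamma$. So the sum of $\varphi$ is zero.

2. *The leaf is a row.* Its two values of $v$ add up to one, so the sum of $\varphi$ is $\varepsilon u\chi(g)/4$. This is negative if $\chi(g)=-1$. If $\chi(g)=1$, then (14) gives $\widetilde{\mathbb E}\log\Lambda\geqslant\frac u2\log\frac43>0.143u$. Together with the factor (16), the leaf contributes at most $2e^{\varepsilon u/4-u/10^6}\leqslant1$.

3. *The leaf is a rare atom $(g,i,c)$.* If $\chi(g)=-1$ or $v\leqslant5/8$, then $e^\varphi\leqslant e^{3\varepsilon u/16}=K$. Otherwise (14) gives
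$$\widetilde{\mathbb E}\log\Lambda_c\geqslant\tfrac u2\big(\tfrac58\log\tfrac52-\tfrac38\log2\big)>0.156u.$$
A row contains at most two such leaves, so we may assign to this one the square root of the factor (16). It then contributes at most $\sqrt2\,e^{3\varepsilon u/8-u/(2\cdot10^6)}\leqslant K$.

4. *$\Gamma=\{g\}$ and $0\in J$.* For each $c\in W$, the rare atoms $(g,i,c)$ of the leaf have the same value $v$ as its bulk atom $(g,0,c)$. Their sum of $\varphi$ is at most $uM|v-\frac14|$. Together with the factor (17) of that bulk atom, they contribute at most $e^{5w^2B}$.

No factor has been used more than once in total, and there are $2^{d+1}$ bulk atoms. This proves (13).

*Summing over trees.* A Poisson variable of mean $L$ equals $L$ with probability at least $1/(e\sqrt L)$. So (13), multiplied by $e\sqrt L$, holds for a sample of size exactly $L$. Since $\Pi$ is independent of the test sample, we may integrate this bound over $h$ and apply Lemma 2. With (11), (12) and (4), we obtain
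$$\Phi(L,w_0)\leqslant\frac{2^dS}4+\log(e\sqrt L)+3\cdot2^d+10e^{-t/2}2^dS\leqslant2^dS.\qquad\square$$

*Proof of Theorem 1.* – (a) Take $P=P_{w_0}$. Proposition 1 applies to $(n,w)=(5L/6,w_0)$. By (2) and Proposition 2,
$$\frac6L\sum_{n=5L/6}^{L-1}e_n=\frac6L\big(\Phi(5L/6,w_0)-\Phi(L,w_0)\big)\geqslant\frac{6S}B\geqslant e^{-t}\geqslant\rho^C.$$

(b) We keep the sample size fixed and vary $w$. For $j=0,1$, let $\Delta_j(w)$ be the mean excess loss of $q_{L-1}$ over $f$ when the sample has law $P_w$ and the new observation has law $P_j$. Under $P_0$ the conditional law of the label is $f$, so $\Delta_0(w)\geqslant0$.

In case (U), $\log Z_L$ is a symmetric function of the observations and does not depend on $w$. Moreover $P_w=(1-w)P_0+wP_1$. Thus $\Phi(L,w)$ is a polynomial in $w$, and differentiating the product measure gives
$$\partial_w\Phi(L,w)=L\big(\Delta_0(w)-\Delta_1(w)\big).$$
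Proposition 1 applies to $(L,5w_0/6)$. By Proposition 2 and the mean value theorem, some $w\in(5w_0/6,w_0)$ satisfies $\Delta_1(w)-\Delta_0(w)\geqslant6S/(Bw_0)$. For $P=P_w$ we conclude that
$$e_{L-1}=\Delta_0(w)+w\big(\Delta_1(w)-\Delta_0(w)\big)\geqslant\frac{5S}B\geqslant\rho^C.\qquad\square$$

*Remark.* – In (a), Proposition 1 and (2) also give $\sum_{n<5L/6}e_n\leqslant-Le^{-t}$. For fixed $\rho$, the earlier estimators thus beat $f$ by a constant on average, an instance of the "hypercompression" of [9]. In this example, the telescoping sum behind (1) offsets a constant excess in its later terms against a constant gain in its earlier ones.

## 6. THE CASE OF FEW FEATURES

We now show that the threshold $\log_2L$ in Theorem 1 cannot be lowered by a constant factor. Let $R^*$ be the risk of the true conditional probability.

THEOREM 2. – *Assume* (H), *$p\leqslant\log_2L$ and $1\leqslant n\leqslant L$. In cases* (F) *and* (U), *for every $P$,*
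$$\mathbb ER(q_n)-R^*\leqslant\sqrt{\frac{2^{p+1}}n}\,\log\Big(\frac L\alpha+2\Big)+\frac{2^p}n\Big(\log\frac{p(n+1)}{\rho^2}+2+\frac2\alpha\Big).$$

*Proof.* – Let $m(T)$ be the product of $m(A)$ over the leaves of $T$, and let $\omega(T)\propto\pi(T)m(T)$ be the posterior. Then $q_n=\sum_T\omega(T)h_T$, where $h_T$ is the Laplace estimator on $T$. It is computed on $E$ in case (F), and on the test sample in case (U). Its loss is at most $\log(L/\alpha+2)$.

In case (F), the likelihood of $h_T$ equals $m(T)$. In case (U), the likelihood of $h_T$ at an occupied leaf is at least $(n_A/(n_A+2))^{n_A}\geqslant e^{-2}$ times the maximal likelihood, and hence at least $e^{-2}m(A)$. There are at most $2^p$ occupied leaves. Denoting the empirical measure by $\widehat P$, we get in both cases
$$R(h_T)\leqslant\frac{2^{p+1}-\log m(T)}n+\|P-\widehat P\|_1\log(L/\alpha+2).$$

Let $T_0$ be the complete tree that asks the $p$ coordinates in order. The divergence of $\omega$ from $\pi$ is nonnegative, so
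$$\sum_T\omega(T)\log m(T)\geqslant\log\sum_T\pi(T)m(T)\geqslant\log\pi(T_0)+\log m(T_0).$$
By (H), $\pi(T_0)\geqslant(\rho^2/p)^{2^p}$. By Lemma 1,
$$\mathbb E\log m(T_0)\geqslant-nR^*-2^p\big(\log(n+1)+2/\alpha\big).$$
The Cauchy–Schwarz inequality gives $\mathbb E\|P-\widehat P\|_1\leqslant\sqrt{2^{p+1}/n}$, and the result follows from the convexity of $R$. □

COROLLARY 1. – *Fix $\rho_s\equiv\rho\in(0,1/2]$, $\alpha\in(0,1]$ and $\varepsilon>0$. In case* (U), *consider the supremum over $P$ of the mean excess risk of $q_{L-1}$ over the best two-leaf tree. As $L\to\infty$, it tends to zero if $p\leqslant(1-\varepsilon)\log_2L$, and it stays bounded away from zero if $p\geqslant(1+\varepsilon)\log_2L$. In case* (F) *the same holds, along multiples of $6$, for the average of the excess risks of $q_{5L/6},\dots,q_{L-1}$.*

## 7. DISCUSSION

Theorem 1 shows that the oracle inequality of [3] does not extend to the individual Bayesian estimators, even if its remainder is replaced by any quantity that tends to zero when $p=O(\log L)$ and the number of leaves is fixed. The obstruction does not come from slow mixing of a Monte Carlo chain. By convexity, any randomized estimator with conditional mean $q_n$, such as an average of exact posterior draws, has at least the risk of $q_n$.

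The result has several limits. The distribution depends on $L$, so it is uniform convergence that fails, and we make no claim about a fixed distribution. The constant $\rho^C$ is extremely small, and we do not exclude oracle inequalities with a leading constant such as $2$. The example uses constant coordinates and, for large $p$, repeated ones. It also uses the fact that questions are drawn without looking at the data. Priors restricted to splits that separate the sample, as in [5], and the data-dependent prior of [3, Section 5] are not covered.

Finally, part (a) bounds an average of risks, which can be larger than the risk of the averaged estimator. We do not know whether a Cesàro mean over a fixed final fraction of the sample sizes is enough to restore (1).

## REFERENCES

[1] A.R. BARRON, Are Bayes rules consistent in information? in: *Open Problems in Communication and Computation*, Springer, 1987, pp. 85–91.

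[2] A. BARRON, M.J. SCHERVISH and L. WASSERMAN, The consistency of posterior distributions in nonparametric problems, *Ann. Statist.* 27 (1999) 536–561.

[3] G. BLANCHARD, The "progressive mixture" estimator for regression trees, *Ann. Inst. H. Poincaré Probab. Statist.* 35 (1999) 793–820.

[4] O. CATONI, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Math. 1851, Springer, 2004.

[5] H. CHIPMAN, E.I. GEORGE and R.E. MCCULLOCH, Bayesian CART model search, *J. Amer. Statist. Assoc.* 93 (1998) 935–948.

[6] B. DERRIDA, G. GIACOMIN, H. LACOIN and F.L. TONINELLI, Fractional moment bounds and disorder relevance for pinning models, *Comm. Math. Phys.* 287 (2009) 867–887.

[7] P. DIACONIS and D.A. FREEDMAN, Nonparametric binary regression: a Bayesian approach, *Ann. Statist.* 21 (1993) 2108–2137.

[8] P. GRÜNWALD and J. LANGFORD, Suboptimal behavior of Bayes and MDL in classification under misspecification, *Machine Learning* 66 (2007) 119–149.

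[9] P. GRÜNWALD and T. VAN OMMEN, Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it, *Bayesian Anal.* 12 (2017) 1069–1103.

[10] M.M. HØGSGAARD, P. REBESCHINI and T. WEGEL, Aggregation with exponential weights is optimal in expectation, arXiv:2607.02247, 2026.

[11] L. LE CAM, An approximation theorem for the Poisson binomial distribution, *Pacific J. Math.* 10 (1960) 1181–1197.

[12] G. LECUÉ and S. MENDELSON, On the optimality of the aggregate with exponential weights for low temperatures, *Bernoulli* 19 (2013) 646–675.

[13] V. ROČKOVÁ and S. VAN DER PAS, Posterior concentration for Bayesian regression trees and forests, *Ann. Statist.* 48 (2020) 2108–2131.

[14] Z. XU, S. GHOSH and Y.S. TAN, On the statistical optimality of optimal decision trees, arXiv:2603.05340, 2026.
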